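# The Limits of Predicting Basis Pursuit: A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

*Math Subject Classifications:* 68Q17, 68W25, 94A12.

*Keywords and Phrases:* sparse representations, Basis Pursuit, random support, capacity sets, hardness of approximation.

**Abstract.** Given a dictionary $D$, one would like to know the support size up to which Basis Pursuit recovers every signal on most supports. The mutual coherence and the capacity sets of Shtok and Elad are computable features that bound this size from below. We determine how accurately any efficient method can estimate it. For real dictionaries the best ratio is two: every smaller ratio is NP-hard, and every larger one is attained by a sampling algorithm. For complex dictionaries every constant ratio is NP-hard, and so is every power of $\log L$, where $L$ is the number of atoms. Both hardness results hold for arbitrarily redundant dictionaries with the nearly optimal coherence $L^{-1/2+\varepsilon}$.

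## 1. Introduction

Sparse modeling describes a signal $s$ as a combination $s=D\alpha$ of a few columns, or atoms, of a dictionary $D$. Here $D$ is a real or complex $N\times L$ matrix with $L>N$ and columns of unit $\ell_2$-norm. The coefficients belong to the same field as $D$. Basis Pursuit (BP) looks for them by solving

$$(P_1):\qquad \min_\alpha\|\alpha\|_1\quad\text{s.t.}\quad D\alpha=s .$$

We write $\Omega=\{1,\dots,L\}$, and $\delta_\Gamma$ for the restriction of a vector $\delta$ to $\Gamma\subset\Omega$.

**Definition 1.1.** A support $\Gamma\subset\Omega$ is **$\ell_1$-reconstructible** if every $\alpha$ supported in $\Gamma$ is the unique solution of $(P_1)$ for $s=D\alpha$. Let $P(\ell)$ be the fraction of supports of size $\ell$ with this property. The **typical threshold** of $D$ is

$$\ell^*(D)=\max\{\ell:\ P(\ell)\ge 1/2\}.$$

Subsets of reconstructible supports are reconstructible, so $P$ is non-increasing.

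Shtok and Elad [1] set out to assess $P$ for one given dictionary. Direct enumeration is exponential in $\ell$, while the quickly computed bounds lie far below the behavior seen in experiments. Their capacity sets narrow this gap. We ask how far it can be narrowed by any efficient computation.

**Definition 1.2.** An algorithm **estimates the typical threshold within ratio $\kappa$** if it returns a number $\hat\ell$ with $\hat\ell\le\ell^*(D)\le\kappa\hat\ell$. A randomized algorithm must do so with probability at least $2/3$.

Input dictionaries have entries with rational real and imaginary parts. We do not require their rows to be independent, since only the null space and the Gram matrix play a role.

Our main result, Theorem A, is that every ratio below $2$ is NP-hard for real dictionaries. The constant is exact, because every ratio above $2$ is attained in randomized polynomial time (Theorem C). Theorem B shows that the complex field behaves differently: there, every constant ratio is NP-hard.

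Section 2 reviews earlier work and states the results that we import. Section 3 proves the two hardness theorems, and Section 4 analyzes the sampling algorithm. Section 5 draws the consequences for existing methods. Two auxiliary constructions are given in the appendices.

## 2. Background

Following [1, 2], the capacity of a support is the value of the problem

$$(C_\Gamma):\qquad \max_{\delta\in Null(D)}\|\delta_\Gamma\|_1\quad\text{s.t.}\quad\|\delta\|_1=1 .$$

**Lemma 2.1** ([2, 3]; see [4, Chapter 4]). *A support $\Gamma$ is $\ell_1$-reconstructible if and only if $val(C_\Gamma)<1/2$. In the real case, a vector with support $\Gamma$ and sign pattern $\sigma$ is the unique solution of $(P_1)$ if and only if $\langle\sigma,\delta\rangle<\|\delta_{\Gamma^c}\|_1$ for every nonzero $\delta\in Null(D)$.*

The mutual coherence $\mu$ is the largest modulus of an inner product between distinct atoms. All supports of size below $(1+1/\mu)/2$ are reconstructible [2, 3]. The capacity sets of [1] consist of the values $val(C_\Gamma)$ for $|\Gamma|=1$ and $|\Gamma|=2$, and they yield lower bounds on $P(\ell)$. Other computable conditions use larger sets [5], linear programming [6] or semidefinite programming [7].

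More is known for special dictionaries. Incoherent ones allow recovery well beyond $1/\mu$ when the signs are random as well as the support [8, 9]. For Gaussian matrices, $\ell^*$ corresponds to the *sectional* threshold, and its random-sign counterpart to the *weak* threshold [10, 11]. Chen et al. recently proved that a large class of deterministic matrices has the Gaussian weak threshold [12]. They also showed that randomly subsampled bounded unitary matrices reconstruct most supports of linear size [13].

The known hardness results concern the worst support or a prescribed one. The closest is that of Tillmann and Pfetsch [14], who proved that computing the null space constant is NP-hard. Certification of restricted isometries is treated in [15, 16]. Testing a prescribed support is a zonotope containment problem [17, 18], and the related $\ell_1\to\ell_2$ distortion problem is studied in [19]. These results do not apply to $\ell^*$, since a random support almost never contains a prescribed large set.

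We use the following three theorems. A *reduction* always means a deterministic polynomial-time map whose input is a 3-CNF formula.

**Theorem 2.2** ([20]). *There are rational constants $0<\beta_1<\beta_2<1$ and a reduction to graphs, with parallel edges allowed, having the following property. The least fraction of edges left uncut by a bipartition is at most $\beta_1$ if the formula is satisfiable, and at least $\beta_2$ otherwise.*

A *Label Cover instance* of size $n$ is a bipartite graph with at most $n$ edges and a relation $\Pi_e\subset\{1,\dots,n\}^2$ for each edge $e$. A labeling of the vertices satisfies $e=uv$ if the pair of labels of $u,v$ lies in $\Pi_e$.

**Theorem 2.3** ([21], building on [22]). *For every constant $c$ there is a reduction to Label Cover with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $(\log n)^{-c}$ of them.*

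In both theorems we discard isolated vertices.

**Theorem 2.4** ([23, 24]). *For every integer $M$ there is $a>0$ with the following property. For all large $n$, one can construct in polynomial time a $0/1$ matrix with $n$ columns and at most $n/M$ rows whose null vectors satisfy $\|\delta_S\|_1\le\|\delta\|_1/3$ whenever $|S|\le an$.*

This inequality extends to complex null vectors: apply it to $\mathrm{Re}(z\delta)$ and average over $|z|=1$.

We also use the fact that the Chernoff–Hoeffding bounds hold for sampling without replacement [25].

## 3. Capacity Gaps and Their Use

In this section we design subspaces in which the capacity of a random set reveals whether a formula is satisfiable. We first explain why it is enough to work with subspaces.

### 3.1 From Subspaces to Dictionaries

**Definition 3.1.** For a subspace $V$ of $\mathbb R^{L_0}$ or $\mathbb C^{L_0}$ and a set $S$ of coordinates, let

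$$c_V(S)=\max\{\|\delta_S\|_1:\ \delta\in V,\ \|\delta\|_1\le1\}.$$

**Lemma 3.2.** *Fix $0<\varepsilon<1$ and $\rho>1$. There are a constant $a_\rho>0$, depending only on $\rho$, and a polynomial-time procedure that turns a rational basis of $V$ into a dictionary $D$ over the same field, with*

$$L\ge\rho N,\qquad \mu\le L^{-1/2+\varepsilon}. \tag{3.1}$$

*The set $\Omega$ is divided into blocks of length $L_0$. For $\Gamma\subset\Omega$, let $\Gamma_i\subset\{1,\dots,L_0\}$ be its part in block $i$. Then:*

1. *$val(C_\Gamma)\ge\min_i c_V(\Gamma_i)$.*
2. *If $|\Gamma_i|\le a_\rho L_0$ for all $i$, then $val(C_\Gamma)\le\max\{1/3,\ \max_i c_V(\Gamma_i)\}$.*

The proof is in Appendix A.

### 3.2 Real Dictionaries

The source of hardness is the comparison of two $\ell_1$-norms.

**Lemma 3.3.** *For every $\eta>0$ there is a reduction producing rational matrices $A,B$ such that:*

1. *if the formula is satisfiable, some $x$ has $Ax\ne0$ and $\|Bx\|_1\le\eta\|Ax\|_1$;*
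2. *otherwise, $\|Ax\|_1\le\|Bx\|_1$ for all $x$.*

The proof is in Appendix B.

We also need a substitute for the maximum norm that can be expressed by $\ell_1$-minimization in polynomially many variables. Write $[K]=\{1,\dots,K\}$. For a positive integer $k$ and $u\in\mathbb R^K$, put

$$\nu(u)=K^{-k}\sum_{\mathbf j\in[K]^k}\max\{|u(j_1)|,\dots,|u(j_k)|\}.$$

**Lemma 3.4.** *If $0<a<1$ and $S\subset[K]$ has at most $aK$ elements, then*

$$(1-e^{-ak})\,\|u_S\|_1\le aK\,\nu(u).$$

**Proof:** Each side is the integral over $t>0$ of its value at the indicator of $\{|u|>t\}$. We may therefore assume that $u$ is the indicator of a set of size $\theta K$. Then $\|u_S\|_1\le K\min(\theta,a)$ and $\nu(u)=1-(1-\theta)^k$. This function of $\theta$ is concave, increasing and zero at the origin. Hence it is at least $(1-(1-a)^k)\min(\theta/a,1)$. Finally, $(1-a)^k\le e^{-ak}$. $\square$

**Theorem A.** *Fix a rational $0<\varepsilon<1$ and $\rho>1$. There are a constant $c>0$ and a reduction producing a real dictionary that satisfies (3.1), together with integers $\ell\ge cL$ and $\ell'\ge(2-\varepsilon)\ell$, such that:*

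1. *if the formula is satisfiable, all but a fraction $e^{-L^c}$ of the supports of size $\ell$ have $val(C_\Gamma)\ge\frac12+\frac{\varepsilon}{100}$;*
2. *otherwise, all but a fraction $e^{-L^c}$ of the supports of size $\ell'$ have $val(C_\Gamma)\le\frac12-\frac{\varepsilon}{100}$.*

*In particular, it is NP-hard to estimate the typical threshold within ratio $2-\varepsilon$.*

The factor two comes from a simple fact. In the maximum norm, a vector with entries $0$ and $1$ is within $1/2$ of a constant vector. If both $+1$ and $-1$ occur, the distance is $1$. We divide the coordinates into pools and allow a constant to be subtracted from each pool. This halves the cost of a vector that has one sign in each pool, wherever its support lies. The constants are then tied together, so that they are cheap only if the formula is satisfiable.

**Proof:** Set $\eta=\varepsilon/20$. Fix a positive rational $a\le\min(\eta,a_\rho)$ and an integer $k$ with $e^{-ak}\le\eta$. Put

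$$b=\frac{a}{1-4\eta},\qquad a'=\frac{(1+\eta)^2\,b}{2}.$$

Take $A,B$ from Lemma 3.3, and let $r$ be the number of rows of $A$. Let $K$ be the encoding length of $(A,B)$, increased if necessary to a large constant depending on $\varepsilon$ and $\rho$.

**Part 1: the subspace.** The variables are the vector $x$, vectors $h_1,\dots,h_r\in\mathbb R^K$, and numbers $w_{i,\mathbf j,\sigma}$ indexed by $i\le r$, $\mathbf j\in[K]^k$ and $\sigma\in\{\pm1\}^k$. Let $\mathbf 1$ be the all-ones vector, and write

$$u_i=h_i-(Ax)_i\mathbf 1 .$$

We impose the linear equations

$$\sum_{\sigma}w_{i,\mathbf j,\sigma}\,\sigma=\big(u_i(j_1),\dots,u_i(j_k)\big)\qquad\text{for all } i,\mathbf j. \tag{3.2}$$

For each solution, form the auxiliary vector

$$v=bK\,\big(K^{-k}w,\ Bx\big),$$

and then a vector $\delta$ made of *groups* of $K$ coordinates. The first $r$ groups, called *pools*, hold $h_1,\dots,h_r$. Each entry $v_m$ has one further group, whose $K$ coordinates all equal $v_m/K$.

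Let $V\subset\mathbb R^{L_0}$ be the space of these vectors $\delta$. Since $k$ is constant, a rational basis of $V$ can be computed in polynomial time.

By (3.2), $\sum_\sigma|w_{i,\mathbf j,\sigma}|\ge\max_t|u_i(j_t)|$. Therefore

$$\|v\|_1\ge bK\Big(\sum_i\nu(u_i)+\|Bx\|_1\Big). \tag{3.3}$$

**Part 2: satisfiable formulas.** Suppose that $S$ contains at least $a'K$ coordinates of every pool. Take $x$ from Lemma 3.3(1). Let $h_i$ equal $2(Ax)_i$ on the coordinates in $S$, and zero elsewhere.

Every entry of $u_i$ is then $\pm(Ax)_i$. Thus each equation (3.2) can be satisfied with at most one nonzero $w_{i,\mathbf j,\sigma}$, of modulus $|(Ax)_i|$. For this choice,

$$\|v\|_1=bK(\|Ax\|_1+\|Bx\|_1)\le(1+\eta)\,bK\|Ax\|_1 .$$

The pools vanish outside $S$, so $\|\delta_{S^c}\|_1\le\|v\|_1$. On the other hand,

$$\|\delta_S\|_1\ge2a'K\|Ax\|_1=(1+\eta)^2\,bK\|Ax\|_1\ge(1+\eta)\|\delta_{S^c}\|_1 .$$

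As $\delta\ne0$, we conclude that

$$c_V(S)\ge\frac{1+\eta}{2+\eta}\ge\frac12+\frac\eta5 . \tag{3.4}$$

**Part 3: unsatisfiable formulas.** Suppose that $S$ contains at most $aK$ coordinates of every group, and let $\delta\in V$. By Lemma 3.4, Lemma 3.3(2) and (3.3), the mass of the pools on $S$ satisfies

$$
\begin{aligned}
\sum_i\|(h_i)_S\|_1&\le\sum_i\|(u_i)_S\|_1+aK\|Ax\|_1\\
&\le\frac{aK}{1-\eta}\Big(\sum_i\nu(u_i)+\|Bx\|_1\Big)\\
&\le\frac{1-4\eta}{1-\eta}\|v\|_1\le(1-3\eta)\|v\|_1 .
\end{aligned}
$$

The remaining groups have total mass $\|v\|_1$. Since $\delta$ is constant on each of them, at most $a\|v\|_1\le\eta\|v\|_1$ of this mass lies on $S$. Hence

$$\|\delta_S\|_1\le(1-2\eta)\|v\|_1,\qquad\|\delta_{S^c}\|_1\ge(1-\eta)\|v\|_1 .$$

It follows that $\|\delta_S\|_1\le(1-\eta)\|\delta_{S^c}\|_1$, and so

$$c_V(S)\le\frac{1-\eta}{2-\eta}\le\frac12-\frac\eta5 . \tag{3.5}$$

**Part 4: random supports.** Apply Lemma 3.2 to $V$, and divide every block into groups as above. Set

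$$\ell=\lceil(1+\eta)a'L\rceil,\qquad\ell'=\lfloor(1-\eta)aL\rfloor .$$

We have

$$\frac{(1-\eta)a}{(1+\eta)a'}=\frac{2(1-\eta)(1-4\eta)}{(1+\eta)^3}\ge2-16\eta>2-\varepsilon .$$

Thus $\ell'\ge(2-\varepsilon)\ell$ when $K$ is large.

Let $\Gamma$ be uniform among the supports of a given size. Its density in a fixed group differs from $|\Gamma|/L$ by more than $\eta a/2$ with probability at most $2e^{-\eta^2a^2K/2}$. There are at most $L$ groups, and $L$ is bounded by a fixed power of $K$. Hence, for a suitable $c>0$, with probability at least $1-e^{-L^c}$ no group deviates by this much.

On this event, a support of size $\ell$ has density at least $a'$ in every group, because $a'\ge a/2$. A support of size $\ell'$ has density at most $a\le a_\rho$ in every group. The two assertions now follow from (3.4), (3.5) and Lemma 3.2.

Finally, $\ell^*<\ell$ in the satisfiable case and $\ell^*\ge(2-\varepsilon)\ell$ in the other. An estimate within ratio $2-\varepsilon$ is therefore smaller than $\ell$ exactly when the formula is satisfiable. $\square$

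### 3.3 Complex Dictionaries

A real coefficient has two possible signs. The phase of a complex coefficient can encode a symbol from a large alphabet, and this removes the limit of two.

**Theorem B.** *Fix $0<\varepsilon<1$, $\rho>1$ and $C>0$. There is a reduction producing a complex dictionary that satisfies (3.1), together with positive integers $\ell$ and $\ell'\ge(\log L)^C\ell$, such that:*

1. *if the formula is satisfiable, then $P(\ell)\le1/L$;*
2. *otherwise, $P(\ell')\ge1-1/L$.*

*In particular, it is NP-hard to estimate the typical threshold of a complex dictionary within any constant ratio, or within ratio $(\log L)^C$.*

**Proof:** Apply Theorem 2.3 with $c=4C+13$, and let $E$ be the edge set. By padding the formula, we may assume that the size $n$ is large. Put

$$\lambda=\lceil\log^2n\rceil,\quad G=\lceil\log^{C+1}n\rceil,\quad\Lambda=2G\lambda,\quad K=n^3,\quad\eta=\frac1{400n^2}.$$

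Then $(\log n)^{-c}\le1/(2\Lambda^4)$ and $\Lambda/K\le\min(\eta,a_\rho)$.

Represent the label $j\in[n]$ by

$$\zeta_j=\frac{n+j\sqrt{-1}}{n-j\sqrt{-1}} .$$

These are rational points of the unit circle, at distance at least $1/n$ from each other.

**Part 1: the subspace.** There is a vector $h_u\in\mathbb C^K$ for each vertex $u$, and one more reference vector $h_0\in\mathbb C^K$. Each edge $e=uv$ has a vector $w_e$, indexed by $\mathbf t=(t_0,t_1,t_2)\in[K]^3$ and $(i,j)\in\Pi_e$. Writing $\mathbf e_t$ for the standard basis vectors, we impose

$$(h_0,h_u,h_v)=\sum_{\mathbf t,i,j}w_e(\mathbf t,i,j)\,\big(\mathbf e_{t_0},\ \zeta_i\mathbf e_{t_1},\ \zeta_j\mathbf e_{t_2}\big)\qquad\text{for all } e=uv. \tag{3.6}$$

In particular, each of $h_0,h_u,h_v$ has $\ell_1$-norm at most $\|w_e\|_1$.

As before, $\delta$ consists of groups of $K$ coordinates. The pools hold $h_0/3$ and the vectors $\deg(u)\,h_u/(3|E|)$. Every entry of every $w_e$ has one further group, on which $\delta$ equals that entry times $(1-\eta)/(K|E|)$. Let $V$ be the space of these vectors.

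Given a set $S$ of coordinates, write

$$W=\frac1{|E|}\sum_e\|w_e\|_1,\qquad g_e=\frac{\|(h_0)_S\|_1+\|(h_u)_S\|_1+\|(h_v)_S\|_1}{3}.$$

The mass of the pools on $S$ is the average $g$ of the numbers $g_e$. The other groups have total mass $(1-\eta)W$. Moreover, $W>0$ unless $\delta=0$.

**Part 2: satisfiable formulas.** Suppose that $S$ meets every pool. Choose a coordinate $t(u)$ of $S$ in each pool, including the reference pool, and let $j(u)$ be a labeling that satisfies all edges. Take

$$h_0=\mathbf e_{t(0)},\qquad h_u=\zeta_{j(u)}\mathbf e_{t(u)}.$$

Then (3.6) holds with each $w_e$ a standard basis vector, so $g=W=1$. Thus $\|\delta_S\|_1\ge1$ and $\|\delta_{S^c}\|_1\le1-\eta$. Therefore $c_V(S)>1/2$.

**Part 3: unsatisfiable formulas.** Suppose that $S$ contains at most $\Lambda$ coordinates of every group, and let $0\ne\delta\in V$. In each pool, including the reference pool, put $y_u(t)=\overline{h_u(t)}/|h_u(t)|$ if the coordinate $t$ lies in $S$ and $h_u(t)\ne0$. Put $y_u(t)=0$ otherwise. By (3.6),

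$$3g_e=\sum_{\mathbf t,i,j}w_e(\mathbf t,i,j)\,\big[y_0(t_0)+\zeta_iy_u(t_1)+\zeta_jy_v(t_2)\big]. \tag{3.7}$$

Give the vertex $u$ the list of all labels $i$ for which

$$|y_0(t)-\zeta_iy_u(t')|<\frac1{2n}$$

for some $t,t'$ with $y_0(t)y_u(t')\ne0$. Each pair $(t,t')$ contributes at most one label, so the list has at most $\Lambda^2$ elements.

Call $e=uv$ *covered* if some $(i,j)\in\Pi_e$ has $i$ in the list of $u$ and $j$ in the list of $v$. Independent uniform choices from the nonempty lists satisfy each covered edge with probability at least $\Lambda^{-4}$. By Theorem 2.3, at most half of the edges are covered.

Consider a bracket in (3.7) for an uncovered edge. Either one of its three terms is zero, or two of them are unit numbers at distance at least $1/(2n)$. In both cases its modulus is at most

$$1+\sqrt{4-\frac1{4n^2}}\le3-\frac1{16n^2}.$$

Hence every uncovered edge satisfies

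$$\|w_e\|_1-g_e\ge\frac{\|w_e\|_1}{48n^2}\ge\frac{\|h_0\|_1}{48n^2}.$$

Every edge, covered or not, satisfies

$$\|w_e\|_1-g_e\ge\frac{\|w_e\|_1-\|h_0\|_1}{3}\ge0 .$$

Averaging these two inequalities over the edges gives

$$W-g\ge\frac{\|h_0\|_1}{96n^2},\qquad W-g\ge\frac{W-\|h_0\|_1}{3}.$$

Consequently $W\le100n^2(W-g)$, that is, $g\le(1-4\eta)W$.

At most a fraction $\Lambda/K\le\eta$ of the mass of the other groups lies on $S$. Therefore

$$\|\delta_S\|_1\le(1-3\eta)W<(1-\eta)^2W\le\|\delta_{S^c}\|_1 ,$$

and $c_V(S)<1/2$.

**Part 4: random supports.** Apply Lemma 3.2, and set $\ell=\lambda L/K$ and $\ell'=G\ell$. Since $L$ is polynomial in $n$, we have $G\ge(\log L)^C$ for large $n$.

A uniform support of size $\ell$ misses a fixed group with probability at most $e^{-\lambda}$. A uniform support of size $\ell'$ has more than $\Lambda$ elements in a fixed group with probability at most $e^{-G\lambda/3}$. Both probabilities are below $L^{-2}$. A union bound over the groups, together with Lemmas 3.2 and 2.1, completes the proof. $\square$

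## 4. A Sampling Algorithm

We now show that the constant in Theorem A cannot be increased. Throughout this section $D$ is real. The algorithm is the customary experiment with random signs, with its answer divided by two.

### 4.1 Random Signs and All Signs

Let $\Gamma$ contain each index independently with probability $p$. Denote by $P_{\rm all}(p)$ the probability that $\Gamma$ is $\ell_1$-reconstructible. Denote by $P_{\rm rnd}(p)$ the probability that a vector with support $\Gamma$ and independent uniform signs is the unique solution of $(P_1)$.

The following elementary comparison adapts two known ideas. Doubling the density was used in [26] to pass from random signs to one fixed sign pattern. The exchange of one coordinate at a time follows [27].

**Lemma 4.1.** *For $0\le p\le1$, we have $P_{\rm all}(p)\le P_{\rm rnd}(p)\le P_{\rm all}(p/2)$.*

**Proof:** The first inequality is immediate. For the second, put

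$$\psi_0(t)=-|t|,\qquad\psi_\pm(t)=\pm t,\qquad\psi_*(t)=|t| .$$

For $\theta\in\{0,+,-,*\}^L$, let $f(\theta)=1$ if some nonzero null vector satisfies $\sum_j\psi_{\theta_j}(\delta_j)\ge0$, and let $f(\theta)=0$ otherwise. By Lemma 2.1, $f$ indicates the failure of a support on $\{0,*\}^L$, and the failure of a sign pattern on $\{0,+,-\}^L$.

Fix all coordinates but one, and write $f_0,f_+,f_-,f_*$ for the four resulting values. Then $f_*=\max(f_+,f_-)$ and $f_0\le\min(f_+,f_-)$. Hence

$$\Big(1-\frac p2\Big)f_0+\frac p2f_*\le(1-p)f_0+\frac p2f_++\frac p2f_- .$$

Replacing the distributions of the coordinates one at a time gives $1-P_{\rm all}(p/2)\le1-P_{\rm rnd}(p)$. $\square$

### 4.2 The Estimate

**Theorem C.** *For every fixed $0<\varepsilon<1$, a randomized polynomial-time algorithm estimates the typical threshold of every real dictionary within ratio $2+\varepsilon$.*

**Proof:** A single sign pattern $\sigma$ with support $\Gamma$ can be tested in polynomial time. By Lemma 2.1, it is recovered exactly when the atoms in $\Gamma$ are independent and

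$$\max\{\langle\sigma,\delta\rangle:\ D\delta=0,\ \|\delta_{\Gamma^c}\|_1\le1\}<1 .$$

Set $\eta=\varepsilon/13$ and $\tau=(1-2^{-\eta})/4$. Let $\ell_0\ge1/\eta$ be a large constant. The algorithm has three steps.

1. Compute $P(\ell)$ by enumeration for $\ell\le\min(\ell_0,L)$. If some value is below $1/2$, return $\ell^*$.
2. For each $j=0,\dots,L$, estimate $P_{\rm rnd}(j/L)$ from $O(\tau^{-2}\log L)$ random patterns.
3. Let $j^*$ be the largest $j$ whose estimate is at least $1/2$. Return $j^*/(2+4\eta)$.

Since $P(L)=0$, step 2 is reached only if $\ell^*\ge\ell_0$. With probability at least $2/3$, all its estimates have error below $\tau$.

For a family of sets closed under taking subsets, $P(\ell)^{1/\ell}$ is non-increasing in $\ell\ge1$ [28]. Therefore

$$
\begin{aligned}
P(\ell)&\ge2^{-1+\eta}\ge\tfrac12+2\tau&&\text{if }\ell\le(1-\eta)\ell^*,\\
P(\ell)&\le2^{-1-\eta}=\tfrac12-2\tau&&\text{if }\ell\ge(1+\eta)(\ell^*+1).
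\end{aligned}
$$

Now $P_{\rm all}(p)$ is the expectation of $P$ at a binomial variable of mean $pL$. For large $\ell_0$, Chebyshev's inequality gives

$$
\begin{aligned}
P_{\rm all}(p)&\ge\tfrac12+\tau&&\text{if }pL\le(1-2\eta)\ell^*,\\
P_{\rm all}(p)&\le\tfrac12-\tau&&\text{if }pL\ge(1+2\eta)\ell^* .
\end{aligned}
$$

By Lemma 4.1, $(1-3\eta)\ell^*\le j^*\le(2+4\eta)\ell^*$. The theorem follows, because $(2+4\eta)/(1-3\eta)\le2+\varepsilon$. $\square$

## 5. Comparison of the Methods

The table summarizes the complexity of estimating the typical threshold.

| Dictionary | Ratio | Complexity |
|---|---|---|
| Real | any constant above $2$ | randomized polynomial time |
| Real | any constant below $2$ | NP-hard |
| Complex | any constant, or any power of $\log L$ | NP-hard |

For real dictionaries, the coherence, the Babel function and the capacity sets of any fixed order can all be computed in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no efficient rule based on these features, or on any others of polynomial cost, has a ratio below two for all dictionaries. Sampling does not help either, unless $\mathrm{NP}\subset\mathrm{BPP}$.

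The same limit applies to sufficient conditions that are easy to check but hard to find. Suppose that short certificates soundly prove $\ell^*\ge\ell$, and that one exists whenever $\ell^*\ge(2-\varepsilon)\ell$. Theorem A then gives short proofs of unsatisfiability, so $\mathrm{NP}=\mathrm{coNP}$.

The experiments in [1] use the random-sign test as their benchmark. For real dictionaries, our results show that this test, read at half the support size, has the best possible worst-case ratio. For complex dictionaries no efficient test has a constant ratio, unless $\mathrm{NP}\subset\mathrm{BPP}$.

These statements concern the worst case over dictionaries. The examples of Section 3 are nearly optimally incoherent, but they are not tight frames. We do not determine the best ratio for incoherent tight frames, nor whether Theorem C has a deterministic version.

## Appendix A

We prove Lemma 3.2.

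Compute a matrix $F_0$ with null space $V$, at most $L_0$ rows, and integer entries (Gaussian integers in the complex case). Let $n_0\ge L_0$ be an upper bound on its encoding length, polynomial in the input size and larger than a suitable constant. Put

$$M=\lceil3\rho\rceil,\qquad t=\lceil3/\varepsilon\rceil,\qquad R=n_0^t,\qquad L=MRL_0 .$$

Let $F$ be the block-diagonal matrix made of $R$ copies of $F_0$, followed by the matrix of Theorem 2.4 with $(M-1)RL_0$ columns. Let $a_\rho$ be the constant of that theorem. The matrix $F$ has at most $2L/M$ rows. We append fewer than $R$ rows to make its columns incoherent and of equal length.

**Incoherence.** Choose a prime $m$ between $\sqrt R/4$ and $\sqrt R/2$. Since $t\ge3$ and $n_0$ is large, $m^3\ge L$. Following DeVore [29], let $H$ be the $m^2\times L$ matrix whose columns are the indicators of the graphs of $L$ distinct polynomials of degree at most two over $\mathbb F_m$. Each column has $m$ ones, and two distinct columns have inner product at most $2$.

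**Normalization.** Let $f_j$ be the columns of $F$, and put

$$Z=\max\{m,\ \max_j\|f_j\|_2^2\},\qquad T=\Big\lceil\sqrt{mZ^2+Z}\,\Big\rceil .$$

The integers $d_j=T^2-mZ^2-\|f_j\|_2^2$ satisfy

$$0\le d_j\le Z+2T\le Z+4Z\sqrt m\le Z^2 .$$

The base-four expansion writes $d_j$ as a sum of at most $3\log_2Z+3$ integer squares. List their square roots in column $j$ of a matrix $J$, padded with zeros, and define

$$D=\frac1T\begin{pmatrix}F\\ ZH\\ J\end{pmatrix}.$$

This matrix is rational, has unit columns, and is computable in polynomial time.

Since $\log Z=O(n_0)$, the matrices $H$ and $J$ together have fewer than $R$ rows. Thus $N\le3L/M\le L/\rho$. Also $R\ge(L/M)^{t/(t+1)}$, so for large $n_0$,

$$\mu\le\frac{Z+2Z^2+Z^2}{T^2}\le\frac4m\le\frac{16}{\sqrt R}\le L^{-1/2+\varepsilon}.$$

**Capacities.** Assertion 1 is trivial if $V=0$. Otherwise, choose in each of the first $R$ blocks a vector of $V$ that has unit $\ell_1$-norm and attains $c_V(\Gamma_i)$. These vectors span an $R$-dimensional subspace of $Null(F)$. The fewer than $R$ rows of $H$ and $J$ annihilate some nonzero $\delta$ in this subspace. The chosen vectors have disjoint supports, so $\|\delta_\Gamma\|_1/\|\delta\|_1$ is a weighted average of the numbers $c_V(\Gamma_i)$. This proves assertion 1.

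For assertion 2, note that $Null(D)\subset Null(F)$. A null vector of $F$ consists of $R$ vectors of $V$ and one null vector of the matrix of Theorem 2.4. On the first $R$ parts, the share of the mass on $\Gamma$ is at most $\max_ic_V(\Gamma_i)$. On the last part it is at most $1/3$, because $\Gamma$ has density at most $a_\rho$ there. Summing over the parts proves the assertion. $\square$

## Appendix B

We prove Lemma 3.3. The first part uses a variant of Trevisan's bipartiteness ratio [30]. The second is the usual amplification of norm gaps by tensor products, as in [31].

**Part 1.** Take the graph of Theorem 2.2, with edge set $E$ and least uncut fraction $\beta$. Put $\pi_u=\deg(u)/(2|E|)$, and define

$$\mathcal A(x)=\sum_u\pi_u|x_u|,\qquad\mathcal U(x)=\frac1{2|E|}\sum_{uv\in E}|x_u+x_v|,$$

$$\mathcal B(x)=\mathcal U(x)+\sum_{u,v}\pi_u\pi_v\max(|x_u|,|x_v|).$$

Since $2\max(|s|,|t|)=|s+t|+|s-t|$, there are explicit rational matrices with $\mathcal A(x)=\|A_0x\|_1$ and $\mathcal B(x)=\|B_0x\|_1$. We claim that

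$$\min_{x\ne0}\frac{\mathcal B(x)}{\mathcal A(x)}=1+\beta. \tag{B-1}$$

The sign vector of an optimal bipartition attains this value.

For the lower bound, let $x^{(t)}$ have entries $\mathrm{sign}(x_u)$ where $|x_u|>t$, and zero elsewhere. Each of $|x_u|$, $|x_u+x_v|$ and $\max(|x_u|,|x_v|)$ is the integral over $t>0$ of its value at $x^{(t)}$. We may therefore assume that $x$ has entries in $\{0,\pm1\}$.

Put $\theta=\mathcal A(x)\in[0,1]$. Replacing the zeros of $x$ by ones produces a bipartition, and changes $\mathcal U$ by at most $1-\theta$. Hence $\mathcal U(x)\ge\beta-1+\theta$. The second term of $\mathcal B(x)$ equals $\theta(2-\theta)$. As $\mathcal U(x)\ge\theta\,\mathcal U(x)$, we obtain

$$\mathcal B(x)\ge\theta(\beta-1+\theta)+\theta(2-\theta)=(1+\beta)\theta .$$

This proves (B-1).

**Part 2.** Put $A_1=(1+\beta_2)A_0$ and $\gamma=(1+\beta_1)/(1+\beta_2)<1$. Choose a constant $t$ with $\gamma^t\le\eta$, and let

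$$A=A_1^{\otimes t},\qquad B=B_0^{\otimes t}.$$

If the formula is satisfiable, (B-1) gives $x$ with $A_1x\ne0$ and $\|B_0x\|_1\le\gamma\|A_1x\|_1$. Then $x^{\otimes t}$ proves assertion 1.

Otherwise, (B-1) gives $\|A_1x\|_1\le\|B_0x\|_1$ for all $x$. Apply this inequality along one tensor index and sum over the other indices. This shows that replacing one factor $A_1$ by $B_0$ cannot decrease the $\ell_1$-norm of the image of any tensor. After $t$ replacements we obtain assertion 2. $\square$

## References

[1] J. Shtok and M. Elad, Analysis of Basis Pursuit via capacity sets, *J. Fourier Anal. Appl.* 14 (2008); arXiv:1004.4329.

[2] D. L. Donoho and M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, *Proc. Natl. Acad. Sci. USA* 100 (2003).

[3] R. Gribonval and M. Nielsen, Sparse representations in unions of bases, *IEEE Trans. Inform. Theory* 49 (2003).

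[4] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[5] M. Cho, K. V. Mishra and W. Xu, Computable performance guarantees for compressed sensing matrices, *EURASIP J. Adv. Signal Process.* (2018).

[6] A. Juditsky and A. Nemirovski, On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization, *Math. Program.* 127 (2011).

[7] A. d'Aspremont and L. El Ghaoui, Testing the nullspace property using semidefinite programming, *Math. Program.* 127 (2011).

[8] E. J. Candès and J. Romberg, Quantitative robust uncertainty principles and optimally sparse decompositions, *Found. Comput. Math.* 6 (2006).

[9] J. A. Tropp, On the conditioning of random subdictionaries, *Appl. Comput. Harmon. Anal.* 25 (2008).

[10] D. L. Donoho, High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension, *Discrete Comput. Geom.* 35 (2006).

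[11] M. Stojnic, Various thresholds for $\ell_1$-optimization in compressed sensing, arXiv:0907.3666.

[12] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, A projection criterion for Gaussian phase transitions in basis pursuit, arXiv:2612.44452.

[13] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, A linear sparsity guarantee on random supports for subsampled unitary matrices, arXiv:2612.01557.

[14] A. M. Tillmann and M. E. Pfetsch, The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing, *IEEE Trans. Inform. Theory* 60 (2014).

[15] T. Wang, Q. Berthet and Y. Plan, Average-case hardness of RIP certification, *NIPS*, 2016.

[16] J. Weed, Approximately certifying the restricted isometry property is hard, *IEEE Trans. Inform. Theory* 64 (2018).

[17] A. Kulmburg and M. Althoff, On the co-NP-completeness of the zonotope containment problem, *Eur. J. Control* 62 (2021).

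[18] F. Eisenbrand, T. Rothvoss, M. Russo and R. Skorupinski, Optimal zonotope containment via adaptive Gaussian sampling, arXiv:2605.04183.

[19] V. Bhattiprolu, Inapproximability of $L_1\to L_2$ subspace distortion, arXiv:2611.22531.

[20] J. Håstad, Some optimal inapproximability results, *J. ACM* 48 (2001).

[21] I. Dinur and D. Steurer, Analytical approach to parallel repetition, *STOC*, 2014.

[22] D. Moshkovitz and R. Raz, Two-query PCP with subconstant error, *J. ACM* 57 (2010).

[23] M. Capalbo, O. Reingold, S. Vadhan and A. Wigderson, Randomness conductors and constant-degree lossless expanders, *STOC*, 2002.

[24] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, *Allerton Conference*, 2008.

[25] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).

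[26] E. J. Candès, X. Li, Y. Ma and J. Wright, Robust principal component analysis?, *J. ACM* 58 (2011).

[27] C. McDiarmid, Clutter percolation and random graphs, *Math. Programming Stud.* 13 (1980).

[28] B. Bollobás and A. Thomason, Threshold functions, *Combinatorica* 7 (1987).

[29] R. A. DeVore, Deterministic constructions of compressed sensing matrices, *J. Complexity* 23 (2007).

[30] L. Trevisan, Max Cut and the smallest eigenvalue, *SIAM J. Comput.* 41 (2012).

[31] A. Bhaskara and A. Vijayaraghavan, Approximating matrix $p$-norms, *SODA*, 2011.
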